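# Slightly unequal minibatch noise can pump stochastic gradient descent to the sharpest solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is thought to prefer flat solutions because its noise is aligned with the Hessian $H$. In the random-shift model of Yang, Tang and Tu, the noise covariance is proportional to $H^2$ and generates an effective loss that penalizes curvature. We determine how far this conclusion extends, for straight valleys of minima and small learning rates. Let the shifts in two or more sharp directions have variances with largest ratio $\rho>1$. We prove that the total noise, a weighted squared norm of $H$, grows along the limiting dynamics by at most $\exp[(\rho^{1/2}-\rho^{-1/2})\Theta]$, where $\Theta$ is the angle through which the Hessian eigenvectors turn. This bound is optimal for every $\rho$ and $\Theta$. For every $\rho>1$ we construct a valley whose steady states concentrate at the unique maximizer of all nonzero Hessian eigenvalues. More generally, an analytic homogeneous noise–curvature law either has an effective loss on every valley, or selects a nearly sharpest solution on some valley. Perfectly aligned laws can fail exactly when there are at least three sharp directions. Finally, for $\rho\le2$, one flat direction and large polynomial degree $d$, the logarithm of the worst sharpening factor is of order $(\rho-1)d$. At degree six, the factor can be doubly exponential in the number of parameters.

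---

The solutions of an overparameterized learning problem form valleys, along which the loss is constant but the curvature varies. Minibatch noise moves the learning system slowly along such a valley. Yang, Tang and Tu [1] modeled a minibatch loss as a randomly shifted copy of the overall loss, which gives the noise covariance $C=2\sigma H^2$. With one flat and one sharp direction, they derived an effective loss favoring flat solutions. They expected the same conclusion for any relation between $C$ and $H$ that puts more noise in sharper directions.

Several results support this picture. Noise with $C\propto H$ decreases $\operatorname{tr}H$ [2–5], and aligned noise with eigenvalues $\lambda_i\,\partial f/\partial\lambda_i$ decreases the function $f$ of the Hessian eigenvalues [2]. Some exceptions are also known. A general position-dependent covariance need not define a fixed regularizer and can drive cycles [4,5]. Multiplicative noise at a large learning rate can favor sharp minima [6]. Closest to our question, Xu et al. [7] found that anisotropic label noise sharpens deep linear networks, assuming that SGD minimizes its gradient fluctuation. Their sharpness grows at most linearly with the condition number of the label noise, so a large effect requires a large anisotropy.

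These results leave open whether the preference for flatness survives a small change in the noise. In this paper we answer two questions: (1) how much sharpening can a given inequality of the shifts cause; (2) which relations between $C$ and $H$ give an effective loss on every valley? All proofs are in the Supplementary Materials (SM).

***The valley model and its slow dynamics.*** We take $k$ flat and $n$ sharp variables, $\theta=(x,y)\in\mathbb R^k\times\mathbb R^n$, with loss

$$L(x,y)=\tfrac12\,y^{T}A(x)\,y. \tag{1}$$

Here $A(x)$ is smooth and positive definite. Every point $(x,0)$ is a global minimum, and the nonzero Hessian eigenvalues there are the eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ of $A(x)$. We call the valley *regular* if $A$, $A^{-1}$ and each derivative of $A$ are bounded.

The updating rule is

$$\theta_{t+1}=\theta_t-\eta\,[\nabla L(\theta_t)+\xi(\theta_t,\mu_t)], \tag{2}$$

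with independent, identically distributed minibatches $\mu_t$. At $y=0$ the noise $\xi$ lies in the sharp directions and has covariance $2\sigma\Phi(A(x))$. A *noise law* is a real-analytic map $\Phi$ from positive definite matrices to positive definite matrices that is homogeneous: $\Phi(cA)=c^\gamma\Phi(A)$ for some $\gamma$. Away from $y=0$ we assume only the growth conditions of Sec. IA in SM.

Our main examples are

$$\Phi(A)=A^{\gamma/2}\,\Sigma\,A^{\gamma/2},\qquad \gamma>0, \tag{3}$$

where $\Sigma$ is a fixed positive definite matrix with condition number $\rho$. The case $\gamma=2$ is the random-shift model with shift covariance $2\sigma\Sigma$, and Ref. [1] takes $\Sigma=I$. The case $\gamma=1$ includes ordinary single-sample SGD on a least-squares problem with $2n$ samples. Exponents measured in neural networks lie between these two values [8]. After normalizing $\Sigma$ we have $A^\gamma\preceq\Phi(A)\preceq\rho A^\gamma$, so the noise is almost perfectly aligned when $\rho$ is near 1.

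Let $V$ solve $AV+VA=2\Phi(A)$. As $\eta\to0$ with $\sigma$ and the landscape fixed, the flat variables follow

$$\frac{dx_j}{d\tau}=v_j(x)\equiv-\tfrac12\operatorname{tr}(V\,\partial_jA),\qquad \tau=\sigma\eta^2t. \tag{4}$$

This is the known limiting flow [5,9]. We rederive it in Sec. IB in SM, together with the steady-state estimate that we need. A *trajectory* means a solution of Eq. 4 on a finite time interval.

All our results come from the one-form

$$\alpha_A(E)=\frac{\operatorname{tr}(VE)}{\operatorname{tr}\Phi(A)}=\frac{1}{\operatorname{tr}\Phi}\sum_{i,j}\frac{2\Phi_{ij}E_{ij}}{\lambda_i+\lambda_j}, \tag{5}$$

where $E$ is symmetric and entries are taken in an eigenbasis of $A$. For a path of matrices $P(s)$, write $\alpha[P]=\alpha_{P(s)}(P'(s))$. Homogeneity gives $\alpha_{cA}(cE)=\alpha_A(E)$, and clearly $\alpha_A(A)=1$. Hence, for any trajectory and any scalar function $h$,

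$$\alpha[A(x(\tau))]=-\frac{2|v|^2}{\operatorname{tr}\Phi}\le0,\qquad\qquad \alpha[e^hP]=h'+\alpha[P]. \tag{6}$$

Conversely, any path $A(x)$ with $\alpha[A]<0$ defines a valley with $k=1$ along which the system moves forward.

***Unequal shifts pump curvature at a bounded rate.*** For the laws in Eq. 3, the total noise is proportional to

$$Q=\operatorname{tr}\Phi=\operatorname{tr}(\Sigma A^\gamma).$$

Up to normalization, $Q$ is within a factor $\rho$ of the sharpness $\operatorname{tr}A^\gamma$. Its growth is controlled by the rotation of the Hessian eigenvectors.

Let $\nu_a$ be the distinct eigenvalues of $A$ and $\Pi_a$ their projectors. Define the angular velocity and the total turning by

$$\Omega=\sum_{a\ne b}\frac{\Pi_a\dot A\,\Pi_b}{\nu_b-\nu_a},\qquad \Theta=\int\|\Omega\|_{\rm op}\,d\tau. \tag{7}$$

When the spectrum is simple, the unit eigenvectors obey $\dot u_i=\Omega u_i$. A change of basis inside a degenerate eigenspace does not count as turning.

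**Theorem 1.** *For the law in Eq. 3, in any dimensions $k$ and $n$, every trajectory with finite turning satisfies*

$$\ln\frac{Q_{\rm end}}{Q_{\rm start}}\le\Lambda\,\Theta,\qquad \Lambda=\sqrt\rho-\frac1{\sqrt\rho}. \tag{8}$$

*Conversely, fix $n\ge2$, $\gamma>0$, $\Sigma$ with $\rho>1$, and $\Theta>0$. The supremum of the left side over trajectories with turning $\Theta$, in valleys with $k=1$, equals $\Lambda\Theta$.*

Thus multiplying $\operatorname{tr}A^\gamma$ by $R$ requires at least $\ln(R/\rho)/\Lambda$ radians of turning. With enough turning, any $R$ is reached at any $\rho>1$. This mechanism differs from the fluctuation minimization of Ref. [7]. Minimizing $Q$ costs at most a factor $\rho$ in $\operatorname{tr}A^\gamma$, whereas here $Q$ itself grows by an arbitrary factor.

The extremal valley works like a heat engine (see Sec. IIA in SM). Starting from an isotropic Hessian, it stiffens one direction, turns that direction toward a noisier coordinate, and then restores isotropy. The mode is stiffened while cold and softened while hot. The work gained pays for an increase of all the eigenvalues, and the cycle repeats.

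***The steady state can lie at the sharpest solution.*** We next consider arbitrary noise laws, and the stationary distributions of the discrete algorithm itself.

**Theorem 2.** *Let $\Phi$ be a noise law.*

*(I) Suppose $d\alpha=0$. Then $\alpha=dS$, where $S$ is strictly increasing in the matrix order and $S(cA)=S(A)+\ln c$. On every valley, Eq. 4 is a time change of the gradient flow of the effective loss $S(A(x))$.*

*(II) Suppose $d\alpha\not\equiv0$. For every $R>1$ and $\delta>0$ there is a regular valley with $k=1$ such that, for all $i$,*

$$\lambda_i(x)\le(1+\delta)\lambda_i(0)\ \text{ for all }x,\qquad \lambda_i(x)\le\lambda_i(0)/R\ \text{ for all large }|x|.$$

*For all sufficiently small $\eta$, Eq. 2 has a stationary distribution on this valley, and every stationary distribution satisfies*

$$\langle\min(|\theta|^2,1)\rangle_{\rm ss}\le K\sqrt\eta, \tag{9}$$

*with $K$ independent of $\eta$. If in addition $\Phi(A)$ fails to commute with $A$ for some $A$, the valley can be chosen so that $\lambda_i(x)<\lambda_i(0)$ for all $i$ and all $x\ne0$.*

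In the last case, the selected solution is the sharpest in trace, determinant, spectral norm and Frobenius norm simultaneously.

We call a law *perfectly aligned* if $\Phi(OAO^T)=O\Phi(A)O^T$ for all orthogonal $O$. Such a law commutes with $A$. Let $f_i(\lambda)$ be the fraction of $\operatorname{tr}\Phi$ carried by the $i$th eigenvector.

**Corollary.** *(a) For $n\ge2$, the last conclusion of Theorem 2 holds for Eq. 3 whenever $\rho>1$. It also holds for the per-sample shift model of Sec. IA in SM, in which the shifts are isotropic and $C$ is the mean squared per-sample Hessian times $2\sigma$.*

*(b) A perfectly aligned law is in case (I) if and only if*

$$\frac{\partial f_i}{\partial\ln\lambda_j}=\frac{\partial f_j}{\partial\ln\lambda_i}\qquad\text{for all }i,j. \tag{10}$$

*This always holds for $n\le2$. For every $n\ge3$ and $\epsilon>0$ it fails for*

$$\Phi(A)=A^2+\epsilon A^3/\operatorname{tr}A.$$

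The per-sample covariance in (a) has the form derived for neural networks in Ref. [8]. The law in (b) has exactly the eigenvectors of the Hessian, is strictly stronger in sharper directions, and lies between $A^2$ and $(1+\epsilon)A^2$. Alignment alone therefore does not imply a preference for flatness. Part (b) also gives a converse to Ref. [2]: up to a scalar factor, the covariances constructed there are the only perfectly aligned laws in case (I).

***Sharpening in polynomial landscapes.*** The curvature profiles studied in Ref. [1] are polynomials, so we finally ask how complicated a pumping landscape has to be.

**Theorem 3.** *There are absolute constants $c,K>0$ with the following properties. Consider the random-shift law, Eq. 3 with $\gamma=2$, and any $\Sigma$ with $1<\rho\le2$.*

*(a) Let $n\ge2$ and $k=1$. Let $R_d$ be the supremum of $Q_{\rm end}/Q_{\rm start}$ over trajectories in valleys where $A(x)$ is a polynomial of degree at most $d$. Then*

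$$c(\rho-1)d\le\ln R_d\le\frac{\pi}{\sqrt2}(\rho-1)d.$$

*The upper bound holds for all $d$, and the lower bound for $d\ge K\ln\frac2{\rho-1}$.*

*(b) Let $n=3$. For every integer $j\ge2$ there is a polynomial loss of the form of Eq. 1, with total degree six and $k\le3j+K$, that has a trajectory with*

$$Q_{\rm end}/Q_{\rm start}\ge\exp[c(\rho-1)2^j].$$

With one flat direction, the flatness picture is therefore safe when $d\ll1/(\rho-1)$. Low degree gives no such protection once the number of flat directions is a sufficiently large multiple of $\ln\frac2{\rho-1}$.

***Discussions.*** With one sharp direction, $\alpha=d\ln\lambda$ for every noise law, which explains why the model of Ref. [1] is insensitive to the form of the noise. With more sharp directions, an effective loss valid on all valleys requires an exact integrability condition. An arbitrarily small violation can accumulate along the valley, and Theorem 1 gives the exact worst-case rate for unequal shifts.

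The link between integrability and a monotone state function is Carathéodory's [10], and it has a counterpart in the Ville cycles of consumer theory [11]. The torque exerted by misaligned noise is familiar from the Brownian gyrator [12].

Our landscapes are constructed for the purpose, and the learning rate must be small in a way that depends on the landscape. We do not claim that trained networks behave in this way, and we have no upper bound matching Theorem 3(b). Eq. 8 does suggest what to measure: besides the alignment of the noise, one needs the total rotation of the sharp directions during training.

## References

1. N. Yang, C. Tang and Y. Tu, Phys. Rev. Lett. **130**, 237101 (2023); arXiv:2206.01246.
2. M. Wei and D. J. Schwab, *How noise affects the Hessian spectrum in overparameterized neural networks*, arXiv:1910.00195.
3. G. Blanc, N. Gupta, G. Valiant and P. Valiant, *Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process*, COLT (2020).
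4. A. Damian, T. Ma and J. D. Lee, *Label noise SGD provably prefers flat global minimizers*, arXiv:2106.06530.
5. Z. Li, T. Wang and S. Arora, *What happens after SGD reaches zero loss? A mathematical framework*, ICLR (2022).
6. L. Ziyin, B. Li, J. B. Simon and M. Ueda, *SGD with a constant large learning rate can converge to local maxima*, arXiv:2107.11774.
7. Y. Xu, P. Beneventano, I. Chuang and L. Ziyin, *Does SGD seek flatness or sharpness? An exactly solvable model*, arXiv:2602.05065.
8. Y. Zhang, N. Yang and Y. Tu, *On the superlinear relationship between SGD noise covariance and loss landscape curvature*, arXiv:2602.05600.
9. G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).
10. C. Carathéodory, Math. Ann. **67**, 355 (1909).
11. L. Hurwicz and M. K. Richter, Econometrica **47**, 603 (1979).
12. R. Filliger and P. Reimann, Phys. Rev. Lett. **99**, 230602 (2007).
13. R. Bhatia, *Matrix Analysis* (Springer, 1997), Sec. V.3.
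14. L. A. Santaló, *Integral Geometry and Geometric Probability* (Addison-Wesley, 1976).
15. M. Gürbüzbalaban and M. L. Overton, Nonlinear Anal. **75**, 1282 (2012).

---

# SUPPLEMENTARY MATERIALS

The letters $c$ and $K$ denote positive constants that may change from line to line.

## I. Supplementary materials of the model

### A. Noise conditions and minibatch ensembles

Write $\xi=(\xi_x,\xi_y)$. We assume that $\xi$ is continuous in $\theta$, has mean zero, and satisfies $\operatorname{Cov}\xi_y(x,0)=2\sigma\Phi(A(x))$. On a regular valley we also assume

$$|\xi_x|\le Z(|y|+|y|^2),\qquad|\xi_y(x,0)|\le Z,\qquad|\xi_y(x,y)-\xi_y(x,0)|\le Z|y|, \tag{S1}$$

where $Z=Z(\mu)$ has finite moments of all orders.

Direct differentiation shows that the following ensembles meet these conditions. Here $a_p(x)$ is the $p$th column of $A(x)^{1/2}$, so that $\sum_pa_pa_p^T=A$.

1. **Random shifts.** Take $L^\mu=L-\mu\cdot\nabla L$ as in Ref. [1], with $\mu$ centered Gaussian and $\operatorname{Cov}\mu_y=2\sigma\Sigma$. Then $\xi=-H(\theta)\mu$ and $\Phi=A\Sigma A$.

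2. **Least squares.** Sample uniformly from the $2n$ losses $\frac n2(a_p\cdot y\pm l_p)^2$, with constant labels $\mp l_p$. Their mean is Eq. 1 plus a constant. We get $\Phi=A^{1/2}\Sigma A^{1/2}$, where $\Sigma$ is diagonal and $2\sigma\Sigma_{pp}=nl_p^2$. For $n=2$ and $k=1$ there are four samples and three parameters.

3. **Per-sample shifts.** Let $\ell_p=\frac n2(a_p\cdot y)^2$. Take $L^\mu=\ell_p-\mu\cdot\nabla\ell_p$, with $p$ uniform and $\mu$ an independent centered Gaussian of covariance $2\sigma I$. At $y=0$ the noise covariance is $2\sigma\langle(\nabla^2\ell_p)^2\rangle_p$, so $\Phi=nA^{1/2}\operatorname{diag}(A)A^{1/2}$.

4. **An arbitrary law.** Take $\xi_x=0$ and $\xi_y=[2\sigma\Phi(A(x))]^{1/2}\mu$, with $\mu$ standard Gaussian.

### B. Elimination of the fast variables

**Lemma 1.** *Fix $\sigma>0$, a regular valley, and noise as above.*

*(a) Start Eq. 2 at $(x_0,0)$, and let $x(\tau)$ solve Eq. 4 from $x_0$. For every $T$, as $\eta\to0$,*

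$$\max_{t\le T/(\sigma\eta^2)}\big(|x_t-x(\sigma\eta^2t)|+|y_t|\big)\to0\quad\text{in probability}.$$

*(b) Let $k=1$ and $\psi(x)=\sqrt{1+x^2}$. Suppose $v\psi'\le-c\,\psi'^2$ everywhere. Then for small $\eta$ a stationary distribution exists, and every stationary distribution satisfies Eq. 9.*

*Proof.* Put $w=y/\sqrt\eta$. The one-step increments are

$$\delta w=-\eta Aw-\sqrt\eta\,\xi_y,\qquad \delta x_j=-\tfrac{\eta^2}{2}w^T\partial_jA\,w-\eta\,\xi_{x,j}.$$

*Moments.* By Eq. S1, $|\delta w|\le K(1+Z)(\sqrt\eta+\eta|w|)$. For an integer $p\ge1$, Taylor's formula gives

$$|w+\delta w|^{2p}\le|w|^{2p}+2p|w|^{2p-2}w\cdot\delta w+K\big(|w|^{2p-2}|\delta w|^2+|\delta w|^{2p}\big).$$

The conditional mean of the right side is at most

$$(1-c\eta+K\eta^2)|w|^{2p}+K\eta(1+|w|^{2p-2}).$$

For small $\eta$, Young's inequality and iteration give

$$\mathbb E|w_t|^{2p}\le(1-c\eta)^t|w_0|^{2p}+K. \tag{S2}$$

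Only finitely many values of $p$ are used below.

*Slow variable.* Write $O(\eta^a)$ for a term bounded by $\eta^a$ times a fixed polynomial in $|w|$ and $Z$. Thus $\delta w=O(\eta^{1/2})$ and $\delta x=O(\eta^{3/2})$. Let $B_j(x)$ solve $AB_j+B_jA=\partial_jA$, and set

$$X_j=x_j-\tfrac\eta2\,w^TB_jw.$$

The functions $B_j$ and $v$ are bounded and Lipschitz. Therefore

$$\delta(w^TB_jw)=2w^TB_j\,\delta w+\delta w^TB_j\,\delta w+O(\eta^{3/2}).$$

By Eq. S1, $\mathbb E[\xi_y\xi_y^T\mid\theta]=2\sigma\Phi+O(\eta^{1/2})$. The last display thus has conditional mean

$$-\eta\,w^T\partial_jA\,w+2\sigma\eta\operatorname{tr}(B_j\Phi)+O(\eta^{3/2}).$$

In the mean of $\delta X_j$, the leading terms quadratic in $w$ cancel. Since $\operatorname{tr}(B_j\Phi)=\frac12\operatorname{tr}(V\partial_jA)$ and $X-x=O(\eta)$, we obtain

$$\mathbb E[\delta X\mid\theta]=\sigma\eta^2v(X)+O(\eta^{5/2}),\qquad \delta X=O(\eta^{3/2}). \tag{S3}$$

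*Part (a).* Sum Eq. S3 over $T/(\sigma\eta^2)$ steps. By Eq. S2, the absolute remainders have total mean at most $K\sqrt\eta$, and the martingale part has variance at most $K\eta$. The inequalities of Doob and Grönwall give uniform convergence of $X_t$ to the trajectory. Eq. S2 with $p=3$ and a union bound give $\mathbb P(\max_t|y_t|>a)\le K\eta/a^6$. This also controls $x-X$.

*Part (b).* The derivatives $\psi'$ and $\psi''$ are bounded, so Eq. S3 gives

$$\mathbb E[\delta\psi(X)\mid\theta]\le-c\eta^2\psi'(X)^2+O(\eta^{5/2}).$$

The function $g=\min(|\theta|^2,1)$ satisfies $g\le4\psi'(X)^2+O(\eta)$. Summing over time and using $\psi\ge0$ and Eq. S2, we find from every initial point

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,g(\theta_t)\le K\sqrt\eta, \tag{S4}$$

with $K$ independent of that point. Integrating over a stationary distribution and applying the reverse Fatou lemma proves Eq. 9.

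For existence, let $\nu$ be a vague subsequential limit of the time-averaged laws. Since $1-g$ is continuous with compact support, Eq. S4 shows that $\nu\ne0$ for small $\eta$. The transition operator $\mathcal P$ preserves bounded continuous functions. Hence $\nu(\mathcal Pf)\le\nu(f)$ for all continuous $f\ge0$ with compact support. The measures $\nu\mathcal P$ and $\nu$ have the same finite mass, so they are equal. Normalizing $\nu$ gives a stationary distribution. ∎

For the four ensembles above, part (a) extends to every trajectory in any smooth valley. Indeed, we can interpolate $A$ to $I$ outside a neighborhood of the trajectory. This gives a regular valley and leaves the updates in that neighborhood unchanged.

## II. Supplementary materials of the analytical results

### A. Derivation of the optimal pumping rate (Theorem 1)

#### 1. Upper bound

Work in an orthonormal eigenbasis $u_i$ of $A$. The Daleckii–Krein formula for the derivative of a matrix function [13] gives

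$$\dot Q=\sum_{i,j}\Sigma_{ij}\frac{\lambda_i^\gamma-\lambda_j^\gamma}{\lambda_i-\lambda_j}\dot A_{ij},$$

where the quotient means $\gamma\lambda_i^{\gamma-1}$ if $\lambda_i=\lambda_j$. Eq. 5 gives

$$\gamma Q\,\alpha[A]=\sum_{i,j}\Sigma_{ij}\frac{2\gamma(\lambda_i\lambda_j)^{\gamma/2}}{\lambda_i+\lambda_j}\dot A_{ij}.$$

The terms with $\lambda_i=\lambda_j$ agree in the two sums. In the other terms, $\dot A_{ij}=(\lambda_i-\lambda_j)\Omega_{ji}$. Hence every path of matrices satisfies

$$\dot Q-\gamma Q\,\alpha[A]=2\sum_{\lambda_i>\lambda_j}G(\lambda_i,\lambda_j)\,\Sigma_{ij}\Omega_{ji}, \tag{S5}$$

where

$$G(a,b)=a^\gamma-b^\gamma-2\gamma(ab)^{\gamma/2}\frac{a-b}{a+b}.$$

For $a>b$ we have $0<G(a,b)<a^\gamma$. The upper bound is immediate. For the lower bound, put $a/b=e^{2z}$. Then $G=2(ab)^{\gamma/2}(\sinh\gamma z-\gamma\tanh z)$, and $\sinh\gamma z>\gamma z>\gamma\tanh z$.

Let $m$ and $M$ be the smallest and largest eigenvalues of $\Sigma$. From $(MI-\Sigma)(\Sigma-mI)\succeq0$ we get

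$$\sum_{j\ne i}\Sigma_{ij}^2\le(M-\Sigma_{ii})(\Sigma_{ii}-m)\le\frac{(M-m)^2}{4Mm}\Sigma_{ii}^2=\frac{\Lambda^2}{4}\Sigma_{ii}^2. \tag{S6}$$

The second step is a form of Kantorovich's inequality. It holds because $(M-s)(s-m)/s^2$ is largest at $s=2Mm/(M+m)$.

By Cauchy–Schwarz in $j$, the right side of Eq. S5 is at most

$$\Lambda\sum_i\lambda_i^\gamma\Sigma_{ii}\,|\Omega u_i|\le\Lambda Q\,\|\Omega\|_{\rm op}.$$

On a trajectory $\alpha[A]\le0$. Dividing by $Q$ and integrating proves Eq. 8.

#### 2. Construction of the extremal cycle

Let $e_m$ and $e_M$ be unit eigenvectors of $\Sigma$ for $m$ and $M$, and put $u(\phi)=\cos\phi\,e_m+\sin\phi\,e_M$. At the angle $\phi_*=\arctan\sqrt{m/M}$, direct substitution gives

$$2u^T\Sigma u'=\Lambda\,u^T\Sigma u.$$

Consider the matrices $P=bI+(1-b)u(\phi)u(\phi)^T$ and the following three strokes:

1. Lower $b$ from 1 to $b_0>0$ at $\phi=\phi_*$.
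2. Increase $\phi$ by $\vartheta$ at $b=b_0$.
3. Raise $b$ back to 1.

This is a closed loop from $I$ to $I$. Parametrize it smoothly with period 1, pausing at the corners.

In the first and third strokes $\Omega=0$. In the second, $\Omega=(u'u^T-uu'^T)\dot\phi$. The turning per period is therefore $\vartheta$. Dividing Eq. S5 by $Q$ and integrating around the loop gives

$$-\gamma\oint\alpha=\int_{\phi_*}^{\phi_*+\vartheta}\frac{2G(1,b_0)\,u^T\Sigma u'}{b_0^\gamma\operatorname{tr}\Sigma+(1-b_0^\gamma)\,u^T\Sigma u}\,d\phi. \tag{S7}$$

For a constant $r>0$, define the valley

$$A(x)=e^{h(x)}P(x),\qquad h'=-\alpha[P]-r.$$

By Eq. 6, $\alpha[A]=-r$, so the trajectory from $x=0$ reaches any positive integer $N$ in finite time. A scalar factor does not change $\Omega$, so the total turning is $N\vartheta$. Moreover,

$$\ln\frac{Q_{\rm end}}{Q_{\rm start}}=N\gamma\Big(-\oint\alpha-r\Big).$$

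Set $\vartheta=\Theta/N$. Let $r\to0$, then $b_0\to0$, and then $N\to\infty$. Since $G(1,b_0)\to1$, Eq. S7 shows that the right side tends to $\Lambda\Theta$. ∎

### B. Construction of the sharpest steady state (Theorem 2)

#### 1. The integrable case

The cone of positive definite matrices is convex, so $d\alpha=0$ implies $\alpha=dS$. The matrix $V=2\int_0^\infty e^{-sA}\Phi e^{-sA}ds$ is positive definite, so $S$ is strictly increasing. The scaling property follows from $\alpha_A(A)=1$. Finally, Eq. 4 reads $v=-\frac12(\operatorname{tr}\Phi)\nabla_xS(A(x))$.

#### 2. The nonintegrable case

Choose $P_0$ at which $d\alpha\ne0$, and let $\varepsilon>0$. By Stokes' theorem, there are arbitrarily small parallelograms with a corner at $P_0$ around which $\oint\alpha\ne0$. We can therefore choose a smooth 1-periodic path $P(s)$, equal to $P_0$ near the integers, with

$$P(s)\preceq e^\varepsilon P_0,\qquad\int_0^1|\alpha[P]|\,ds\le\varepsilon,\qquad\int_0^1\alpha[P]\,ds=-2g<0.$$

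In particular $2g\le\varepsilon$.

Fix a large integer $N$. Choose a smooth function $r(s)\in[g,2g]$ that equals $g$ for $s\ge-N$ and $2g$ for $s\le-N-1$. For $s\le0$ put

$$\tilde A=e^hP,\qquad h(0)=0,\qquad h'=-\alpha[P]-r. \tag{S8}$$

Then $\alpha[\tilde A]=-r$, and $h\le2\varepsilon$ on $[-1,0]$. Also

$$h(s)-h(s-1)=2g-\int_{s-1}^sr\ge0.$$

This difference equals $g$ for $s\ge-N+1$ and vanishes for $s\le-N-1$. Consequently,

$$\tilde A(s)\preceq e^{3\varepsilon}P_0\quad(s\le0),\qquad\tilde A(s)\preceq e^{3\varepsilon-(N-1)g}P_0\quad(s\le-N), \tag{S9}$$

and $\tilde A$ is periodic far to the left.

Now set $A(x)=\tilde A(1-\psi(x))$, with $\psi=\sqrt{1+x^2}$. This valley is regular and has $A(0)=P_0$. Taking $\varepsilon$ small and then $N$ large, Eq. S9 gives both eigenvalue inequalities. The velocity is

$$v=-\tfrac12(\operatorname{tr}\Phi)\,r\,\psi'.$$

Since $r\operatorname{tr}\Phi$ is bounded below by a positive constant, Lemma 1(b) applies.

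#### 3. A strict maximum for noncommuting noise

By analyticity, the set where $d\alpha\ne0$ is open and dense. We can thus choose $P_0$ in this set such that $\Phi(P_0)$ does not commute with $P_0$. In an eigenbasis of $P_0$, some product $(\lambda_i-\lambda_j)\Phi_{ij}$ is then nonzero. By Eq. 5, there is an antisymmetric $W$ with $\alpha_{P_0}(WP_0-P_0W)<0$.

For $0\le s\le1$ we use a rotation in place of the loop:

$$P(s)=e^{\phi(s)W}P_0\,e^{-\phi(s)W}.$$

Here $\phi$ is smooth and nondecreasing, vanishes near 0, and has $\phi'(1)>0$. If $\phi(1)$ is small, then $\alpha[P]\le0$ on $[0,1]$, with strict inequality at $s=1$. Hence

$$c_0=\inf_{0\le s<1}\frac{1}{1-s}\int_s^1(-\alpha[P])>0.$$

For $s\le0$ use the preceding construction with $\varepsilon<c_0/4$, and extend Eq. S8 to $s\le1$. On $[0,1)$ we have

$$h(1)-h(s)\ge(c_0-g)(1-s)>0,\qquad h(1)\ge c_0-g>3\varepsilon.$$

The eigenvalues of $P$ are constant on $[0,1]$. Together with Eq. S9, this shows that each eigenvalue of $\tilde A$ has its unique maximum on $(-\infty,1]$ at $s=1$. The valley $A(x)=\tilde A(2-\psi(x))$ has the same form of velocity as before, and has all the required properties. ∎

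### C. Integrability of specific noise laws (Corollary)

#### 1. Unequal shifts and per-sample shifts

For Eq. 3 with $\rho>1$, the right side of Eq. S7 is positive for small $\vartheta$. Thus $\alpha$ is not closed. The commutator $[\Phi,A]=A^{\gamma/2}[\Sigma,A]A^{\gamma/2}$ is nonzero for some $A$, because $\Sigma$ is not a multiple of $I$.

For per-sample shifts, drop the factor $n$, which does not affect $\alpha$. At each point apply Eq. S5 with $\gamma=1$ and with $\Sigma$ frozen at its current value $\operatorname{diag}(A)$. Now $Q=\sum_pA_{pp}^2$ in the original coordinates, and $\operatorname{tr}(\Sigma\dot A)=\dot Q/2$. Therefore

$$\tfrac12\dot Q-Q\,\alpha[A]=2\sum_{\lambda_i>\lambda_j}G(\lambda_i,\lambda_j)\Sigma_{ij}\Omega_{ji}.$$

Use the three-stroke loop with $u=(\cos\phi,\sin\phi,0,\dots,0)$, where $\phi$ runs from 0 to $\pi/4$. In the interior of the second stroke,

$$u^T\Sigma u'=-(1-b_0)\cos2\phi\,\sin\phi\cos\phi<0.$$

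Dividing by $Q$ and integrating gives $\oint\alpha\ne0$. The same inequality shows that $\Sigma$, and hence $\Phi$, does not commute with $A$.

#### 2. Perfectly aligned laws

Conjugating by reflections in the eigenvectors of $A$ shows that $\Phi(A)$ is diagonal in every eigenbasis of $A$. Its diagonal entries depend only on the eigenvalues. On the dense open set where the spectrum is simple,

$$\alpha=\sum_if_i(\lambda)\,d\ln\lambda_i.$$

Closedness is therefore equivalent to Eq. 10.

For $n=1$ there is nothing to check. For $n=2$, homogeneity gives $f_1=1-f_2=F(\ln\lambda_1-\ln\lambda_2)$, and both cross derivatives equal $-F'$.

For $\Phi=A^2+\epsilon A^3/\operatorname{tr}A$, put $p_j=\operatorname{tr}A^j$. Then

$$\alpha=\frac{\frac12p_1\,dp_2+\frac\epsilon3\,dp_3}{p_1p_2+\epsilon p_3}.$$

When three eigenvalues are distinct, the Vandermonde determinant shows that $dp_1,dp_2,dp_3$ are independent. The form has no $dp_1$ term, but its $dp_3$ coefficient has a nonzero $p_1$ derivative. Thus $d\alpha\ne0$. ∎

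### D. Derivation of the polynomial bounds (Theorem 3)

#### 1. Upper bound

For $\gamma=2$ we have $G(a,b)=(a-b)^3/(a+b)$, so Eq. S5 becomes

$$\dot Q-2Q\,\alpha[A]=\sum_{i\ne j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\Sigma_{ij}\dot A_{ij}.$$

The square of the fraction is at most $\lambda_i^2+\lambda_j^2$. The first inequality in Eq. S6 gives $\sum_{j\ne i}\Sigma_{ij}^2\le(M-m)^2/4$.

Let $\hat A=A/\|A\|_F$. In the eigenbasis, the off-diagonal entries of $d\hat A/d\tau$ are $\dot A_{ij}/\|A\|_F$. Using Cauchy–Schwarz and $Q\ge m\|A\|_F^2$, we find on any trajectory

$$\frac{d\ln Q}{d\tau}\le\frac{\rho-1}{\sqrt2}\Big\|\frac{d\hat A}{d\tau}\Big\|_F.$$

For $k=1$ a trajectory is monotone in $x$, so it suffices to bound the length of the curve $x\mapsto\hat A(x)$. Crofton's formula [14] says that the length of a curve on a unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. For almost every hyperplane, these intersections are roots of a nonzero polynomial of degree at most $d$. The length is thus at most $\pi d$, which proves the upper bound.

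#### 2. A pump of bounded trigonometric degree

Rescale $\Sigma$ so that its extreme eigenvalues are $1\pm\epsilon$, where $\epsilon=(\rho-1)/(\rho+1)$. Then $(\rho-1)/3\le\epsilon\le1/3$. We work in the plane of the corresponding eigenvectors, with $\Sigma=\operatorname{diag}(1-\epsilon,1+\epsilon)$.

**Lemma 2.** *There are absolute constants $c_1\in(0,1]$, $a_0>0$, $D$ and $K$ such that, for every $\epsilon\in(0,1/3]$, some symmetric $2\times2$ trigonometric polynomial $T(s)$ of degree at most $D$ satisfies*

$$2a_0I\preceq T\preceq KI,\qquad\alpha[T]\le-3c_1\epsilon.$$

*Proof.* Let $q(s)$ run uniformly, with period $2\pi$, around a fixed small circle on the unit sphere centered at $(2,2,1)/3$. For $0\le\epsilon\le1/3$ set

$$P(s)=\begin{pmatrix}q_1/\sqrt{1-\epsilon}&q_3/\sqrt2\\ q_3/\sqrt2&q_2/\sqrt{1+\epsilon}\end{pmatrix}.$$

This is a uniformly positive definite trigonometric polynomial of degree one. It has a positive off-diagonal entry, and $Q=|q|^2=1$.

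Let $\zeta=\lambda_2/\lambda_1\in(0,1)$, and let $\phi\in(0,\pi/2)$ be the angle of the top eigenvector. These are coordinates on the rays of positive definite matrices with positive off-diagonal entry. Distinct points of the circle lie on distinct rays, so $(\zeta,\phi)$ traces a simple closed curve.

Since $Q$ is constant, Eq. S5 gives

$$\alpha[P]=-\epsilon F_\epsilon\frac{d\phi}{ds},\qquad F_\epsilon=\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\frac{\sin2\phi}{\frac{1+\zeta^2}{1-\zeta^2}-\epsilon\cos2\phi}.$$

We have $\partial_\zeta F_\epsilon<0$. By Green's theorem, $\oint F_\epsilon\,d\phi\ne0$ for every $\epsilon\in[0,1/3]$. By continuity and compactness, we can orient the circle so that $f_\epsilon=F_\epsilon\,d\phi/ds$ has mean $\bar f_\epsilon\ge4c_1$ for all these $\epsilon$.

Define the periodic function $h_\epsilon(s)=\int_0^s(f_\epsilon-\bar f_\epsilon)$. By Eq. 6,

$$\alpha[e^{\epsilon h_\epsilon}P]=-\epsilon\bar f_\epsilon\le-4c_1\epsilon.$$

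The functions $\chi_\epsilon=(e^{\epsilon h_\epsilon}-1)/\epsilon$, with $\chi_0=h_0$, form a compact family in $C^1$. Their Fejér means therefore converge in $C^1$ uniformly in $\epsilon$. Let $\tilde\chi_\epsilon$ be the mean of a large fixed order. The ratio

$$\frac{1+\epsilon\tilde\chi_\epsilon}{e^{\epsilon h_\epsilon}}=1+\epsilon e^{-\epsilon h_\epsilon}(\tilde\chi_\epsilon-\chi_\epsilon)$$

then lies in $[1/2,2]$ and has logarithmic derivative at most $c_1\epsilon$. Take $T=(1+\epsilon\tilde\chi_\epsilon)P$. ∎

#### 3. Lower bound with one flat direction

The path $A_0(x)=e^{c_1\epsilon x}T(x)$ has $\alpha[A_0]\le-2c_1\epsilon$. It is a sum of boundedly many exponentials $e^{\nu x}$, with bounded coefficients and $|\nu|\le\omega\equiv D+1$.

Put $j=\lfloor d/4\rfloor$ and $\ell=j/(12\omega)$. Let $A_1$ be the Taylor polynomial of $A_0$ of degree $j$ at the origin. On $|x|\le2\ell$, both $A_1-A_0$ and its derivative have norm at most

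$$K\sum_{i\ge j}\frac{(j/6)^i}{i!}\le K2^{-j}.$$

For $|x|\ge2\ell$ we have $\|A_1(x)\|\le Ke^{j/6}(|x|/2\ell)^j$. Define

$$A(x)=A_1(x)+2^{-j}(x/\ell)^{4j}I.$$

This polynomial has degree at most $d$, and it is positive definite on $\mathbb R$ for large $j$. Indeed, $A_0\succeq2a_0e^{-j/6}I$ on $|x|\le2\ell$. Elsewhere the added term $8^j(x/2\ell)^{4j}I$ dominates $A_1$.

On $[0,\ell]$, both $A-A_0$ and its derivative have norm at most $K2^{-j}$. After division by $e^{c_1\epsilon x}\ge1$, the pair $(A_0,A_0')$ lies in a fixed compact set near which $\alpha$ is smooth, uniformly in $\epsilon$. Hence

$$\alpha[A]\le-2c_1\epsilon+K2^{-j}<0$$

on $[0,\ell]$, once $d\ge K\ln(1/\epsilon)$.

The trajectory from 0 therefore reaches the largest multiple $x_1$ of $2\pi$ in $[0,\ell]$, and $x_1\ge\ell/2$. Along it, $\ln Q$ increases by at least

$$2c_1\epsilon x_1-K2^{-j}\ge c\,\epsilon d.$$

For $n>2$, give the remaining eigenvectors of $\Sigma$ a small constant curvature. This leaves Eq. 4 unchanged and changes $Q$ arbitrarily little. Part (a) follows.

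#### 4. A landscape of degree six

We generate exponentially many cycles by repeated squaring, an idea used in Nesterov's Chebyshev–Rosenbrock functions [15].

The flat variables are complex numbers $z_0,\dots,z_j$ and $\zeta_1,\dots,\zeta_D$, real numbers $b_0,\dots,b_j$, and a symmetric $2\times2$ matrix $J$. Thus $k=3j+2D+6$. Let $\mathcal T$ be a real-affine map with $\mathcal T(e^{is},\dots,e^{iDs})=T(s)$. Consider the following $k-1$ real equations of degree at most two:

$$|z_0|^2=1,\qquad z_{l+1}=z_l^2,\qquad b_0=1+c_1\epsilon\operatorname{Im}z_0,\qquad b_{l+1}=b_l^2,$$

$$\zeta_1=z_j,\qquad\zeta_{l+1}=z_j\zeta_l,\qquad J^2+a_0I=b_j\,\mathcal T(\zeta).$$

Taking $z_0=e^{is}$ and $J\succ0$ gives a smooth arc of solutions $\Gamma(s)$, for $s$ in a neighborhood of $[0,\pi/2]$. The Jacobian of the equations is block triangular. It has full row rank on the arc, because $E\mapsto JE+EJ$ is invertible on symmetric matrices.

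Let $U$ be the sum of the squared residuals. Near the arc, $U$ is comparable to the squared distance from the arc, and $cU\le|\nabla U|^2\le KU$. For parameters $a_1,N>0$, define in an eigenbasis of $\Sigma$

$$A(x)=(J^2+a_0I)\oplus a_1(1+NU).$$

This matrix is positive definite everywhere, and the loss has degree six. In the confinement argument that follows, constants may depend on everything except $N$.

Eq. 4 takes the form

$$v=v_0-\tfrac12\Sigma_{33}a_1^2N(1+NU)\nabla U,$$

where $v_0$ comes from the first block and does not depend on $N$. On the arc, that block equals

$$(1+c_1\epsilon\sin s)^{2^j}\,T(2^js).$$

By Lemma 2 and Eq. 6, its value of $\alpha$ is at most $2^j(c_1\epsilon-3c_1\epsilon)<0$ on $[0,\pi/2]$. Hence $v_0\cdot\Gamma'>0$ there.

Start at $\Gamma(0)$. While the trajectory is in a tubular neighborhood of the arc,

$$\dot U\le K\sqrt U-cNU,$$

so $U\le K/N^2$.

Let $s(x)$ be the parameter of the nearest point of the arc, so that $\nabla s$ is parallel to $\Gamma'(s)$. Each residual vanishes on the arc, and so does its derivative in the direction $\Gamma'$. Therefore $|\nabla U\cdot\nabla s|\le KU$, and

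$$\dot s=\frac{v_0\cdot\Gamma'}{|\Gamma'|^2}+O(1/N)\ge c$$

for large $N$. The trajectory thus stays in the neighborhood and arrives within $O(1/N)$ of $\Gamma(\pi/2)$, with $NU=O(1/N)$.

Since $j\ge2$, the first block at $\Gamma(\pi/2)$ is $(1+c_1\epsilon)^{2^j}T(0)$. Letting $N\to\infty$ and then $a_1\to0$ gives

$$\frac{Q_{\rm end}}{Q_{\rm start}}\longrightarrow(1+c_1\epsilon)^{2^{j+1}}>\exp(c_1\epsilon\,2^j).$$

Suitable finite values of $N$ and $a_1$ prove part (b). ∎
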